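\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper]{geometry}
\usepackage[breaklinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\fr}[1]{\mathfrak{#1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
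\allowdisplaybreaks

\begin{document}

\title[A central limit theorem on connected Lie groups]{A central limit
theorem for adapted ballistic random walks on all connected Lie groups,
with admissible left-invariant metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Khare showed that the Hoffmann-J{\o}rgensen and related inequalities hold
over every Lie group with a left-invariant metric. We prove a central
limit theorem in this setting. Let $G$ be any connected Lie group, with a
left-invariant Riemannian distance $d$. If $G$ is not amenable, assume the
metric is also right-invariant under the Iwasawa subgroup $K$ of the
non-compact part of a Levi factor; such metrics always exist. Let $S_n$ be
a product of $n$ i.i.d.\ steps, whose law has a finite second moment and a
support generating a dense subgroup.

If the speed $\ell$ is positive, which is automatic for non-amenable $G$,
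we show that $(d(e,S_n)-n\ell)/\sqrt n$ converges to a centered, possibly
degenerate, Gaussian law. For amenable $G$ and $\ell>0$, the distance is a
sum of i.i.d.\ real variables up to an error $o(\sqrt n)$ in probability.
If $\ell=0$, then $\EE\max_{k\leq n}d(e,S_k)^2=O(n)$. No structural
assumption is made on $G$, and the steps need not have a density. An
example on the product of $SL_2(\R)$ with the Engel group shows that the
extra invariance of the metric cannot be dropped.
\end{abstract}

\maketitle

\section{Introduction: limit laws over all Lie groups}

The theory of sums of independent random variables has two layers:
inequalities, and the limit theorems for which they were devised. Khare
and Rajaratnam~\cite{KR} carried the Hoffmann-J{\o}rgensen inequality from
Banach spaces to semigroups with a bi-invariant metric. Khare~\cite{Kh}
then showed that a one-sided invariance suffices for this and several
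other inequalities. They therefore apply to the distance traveled by a
random walk on an arbitrary Lie group. The present paper concerns the
second layer, and asks if this distance satisfies a central limit theorem.
We first fix the terminology.

\begin{definition}
Let $G$ be a connected Lie group with a left-invariant Riemannian distance
$d$, and write $|g|:=d(e,g)$.
\begin{enumerate}
\item Write $\fr g=\fr r\rtimes\fr l$, where $\fr l$ is the sum of the
non-compact simple ideals of a Levi subalgebra, and $\fr r$ is the sum of
the compact ones and the radical. The group is \textit{amenable} if
$\fr l=0$.

\item The metric is \textit{admissible} if, for some such $\fr l$ and some
Iwasawa decomposition $\fr l=\fr n_+\oplus\fr a\oplus\fr k$, the inner
product on $\fr g$ is invariant under $\exp(\ad\fr k)$.

\item A probability measure $\mu$ on $G$ is \textit{adapted} if its
support generates a dense subgroup. It has a \textit{finite second moment}
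if $\int|g|^2\,d\mu<\infty$. It is then \textit{centered} if
$\int\chi\,d\mu=0$ for every continuous homomorphism $\chi:G\to\R$.

\item Given i.i.d.\ $X_1,X_2,\dots$ with such a law, set
$S_n:=X_1\cdots X_n$. The \textit{speed} is the almost sure limit
$\ell:=\lim|S_n|/n$, and the walk is \textit{ballistic} if $\ell>0$.
\end{enumerate}
\end{definition}

\begin{remark}
The group $\exp(\ad\fr k)$ is compact, so averaging produces admissible
metrics on every $G$. For instance, the Hilbert--Schmidt inner product
gives one on $GL_m^+(\R)\ltimes\R^m$. If $G$ is amenable (e.g.\ solvable),
then \textit{every} left-invariant Riemannian metric is admissible.
\end{remark}

For a bi-invariant metric, altering one step changes $|S_n|$ by at most
the size of the alteration, and so the variance of $|S_n|$ is $O(n)$. For
a left-invariant metric the alteration is conjugated by all later steps,
and even the order of the fluctuations is unclear. Limit laws have
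therefore been sought one class of groups at a time. Semisimple groups are
treated through random matrix products~\cite{FK,BQ}, nilpotent groups
through dilations~\cite{Ra,BB}, and particular solvable groups through
explicit coordinates~\cite{Gr,BSW}.

Our main result, Theorem~\ref{Tmain}, treats all connected Lie groups
together. \textit{For an admissible metric, every adapted ballistic walk
with a finite second moment satisfies the Gaussian central limit theorem
for $|S_n|$} (with a possibly vanishing variance). When the speed is zero,
$|S_n|/\sqrt n$ is non-negative and so has no non-degenerate Gaussian
limit. In that case we prove a diffusive maximal inequality.
Proposition~\ref{Pcounter} shows that the central limit theorem fails
without admissibility.

\section{The central limit theorem for left-invariant Riemannian metrics}

\subsection{The theorem, following previous variants}

For semisimple groups, a line of work that starts with Furstenberg and
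Kesten~\cite{FK} led to the following result under the optimal moment
assumption.

\begin{theorem}[Benoist--Quint, {\cite[\S4]{BQ}}]\label{Tbq}
Suppose $\mu$ is a probability measure with a finite second moment on a
connected semisimple real linear group, and its support generates a
Zariski dense subgroup. Then the Cartan projection of $S_n$ satisfies the
central limit theorem. Moreover, the $\mu$-average of the Iwasawa cocycle,
as a function on the flag variety, equals the Lyapunov vector plus
$\psi-P\psi$. Here $\psi$ is continuous, and $P$ is the Markov operator
of~$\mu$.
\end{theorem}

For symmetric spaces the distance is the norm of the Cartan projection, so
Theorem~\ref{Tbq} describes its fluctuations. No such formula is available
on a general Lie group. Nevertheless, we show:

\begin{theorem}\label{Tmain}
Let $G$ be a connected Lie group with an admissible left-invariant
Riemannian metric, and let $\mu$ be adapted, with a finite second moment.
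\begin{enumerate}
\item Suppose $G$ is not amenable, or $\mu$ is not centered. Then
$\ell>0$, and there exists $\sigma\geq0$ such that
\[
\frac{d(e,S_n)-n\ell}{\sqrt n}\longrightarrow\mathcal N(0,\sigma^2)
\quad\text{in distribution.}
\]
We have $\sigma>0$ if $e$ lies in the support of $\mu^{*m}$ for some
$m\geq1$ (e.g.\ if $\mu$ is symmetric).

\item Suppose $G$ is amenable and $\mu$ is not centered. Among the
$1$-Lipschitz homomorphisms $G\to\R$, let $\chi$ be the one maximizing
$\EE\chi(X_1)$. Then $\ell=\EE\chi(X_1)$,
$\sigma^2=\operatorname{Var}\chi(X_1)$, and
\[
d(e,S_n)=\chi(X_1)+\cdots+\chi(X_n)+o_P(\sqrt n).
\]

\item Suppose $G$ is amenable and $\mu$ is centered. Then $\ell=0$ and
$\EE\max_{k\leq n}d(e,S_k)^2=O(n)$.
\end{enumerate}
\end{theorem}

Here $o_P$ and $O_P$ refer to convergence to zero and to boundedness in
probability. The metric must be Riemannian even on $\R^2$: the $\ell^1$
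norm, with drift along an axis, leads to a non-Gaussian limit.

\subsection{Additional previous results}

The law of large numbers on connected Lie groups, including the criterion
for $\ell>0$, goes back to Guivarc'h~\cite{Gu}. Karlsson and
Ledrappier~\cite{KL} showed very generally that a horofunction accounts
for the distance up to $o(n)$. Theorem~\ref{Tmain} rests on an
approximation of this kind up to $o_P(\sqrt n)$. For Brownian motion with
drift on the groups $\mathrm{Sol}(p,q)$, the limit law of the distance was
found by Brofferio, Salvatori and Woess~\cite{BSW}.

On nilpotent groups, Raugi~\cite{Ra} and B\'enard--Breuillard~\cite{BB}
obtained limit laws for the coordinates of a non-centered walk, after an
anisotropic rescaling. Brieussel, Tessera and Zheng~\cite{BTZ} recently
proved concentration bounds for compactly supported steps. Their scale is
$\sqrt n$ for centered walks on amenable connected Lie groups, and
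Theorem~\ref{Tmain}(3) is a counterpart under a second moment. For
non-centered walks on groups of polynomial growth, their scale around a
deterministic trajectory is $n^{1-1/(2s)}$, with $s$ the relevant
nilpotency step. Deviations of order $n^{3/4}$ do occur on the Heisenberg
group. Thus the triangle inequality does not even give the tightness of
$(|S_n|-n\ell)/\sqrt n$. To our knowledge, Theorem~\ref{Tmain}(2) is new
already for the class of nilpotent groups.

\subsection{Outline of the proof}

Section~\ref{Sred} passes to an amenable group, on which a homomorphism
$\chi$ bounds the distance from below. The task is then to join $e$ to the
position of the walk by a path whose length exceeds $\chi$ by only
$o(\sqrt n)$. In a Riemannian metric, a small deviation from the gradient
of $\chi$ has a quadratic cost. So over a time $n$, detours of size
$\sqrt n$ are almost free. Section~\ref{Sexp} prepares the use of such
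detours in the exponentially distorted directions. In the other directions
they reach only a semigroup, and Section~\ref{Ssteer} shows that its
interior can be reached exactly. Section~\ref{Sproof} shows that the walk
lands in this interior.

We borrow several tools. These are the exponential radical of
Guivarc'h~\cite{Gu} and Osin~\cite{Os} (see also Cornulier~\cite{Co}), the
nilshadow of Auslander and Green~\cite{AG}, and the device of giving the
drift degree two~\cite{Ra,BB}. The arguments with closed semigroups and
their interiors are in the tradition of geometric control
theory~\cite{Ju}.

Throughout, the \textit{velocity} of a path $\gamma$ in a Lie group is
$\gamma^{-1}\dot\gamma$. The \textit{development} of a Lie algebra-valued
function is the path from $e$ with that velocity. We identify
homomorphisms into vector spaces with their differentials. We often use
Trotter's formula in this form: a closed semigroup containing
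$\exp(\R_+x)$ and $\exp(\R_+y)$ contains $\exp(\R_+(x+y))$. Constants $C$
may change from line to line. They depend only on $G,d,\mu$ and on choices
fixed once and for all.

\section{Reduction to an amenable group}\label{Sred}

Let $\wt G=R\rtimes L$ be the universal cover of $G$, with the lifted
metric. Thus $G=\wt G/\Delta$, with $\Delta$ discrete, central and
finitely generated. In the Iwasawa decomposition $L=N_+AK$, the group $K$
is the product of a vector group and a simply connected compact group. It
contains the center $\cZ$ of $L$, and $\cX:=K/\cZ$ is compact. Define
\[
T:=(RN_+A)\times K,\qquad \theta:\wt G\to T,\qquad \theta(pk):=(p,k^{-1}).
\]
The group $T$ is simply connected and amenable. It acts simply
transitively on $\wt G$ by $(p,k)x=pxk^{-1}$, and by admissibility this
action is isometric. Hence $\theta$ is an isometry for a left-invariant
Riemannian metric on $T$. This is our only use of admissibility.

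Recall that a Lie algebra is of \textit{type R} if every $\ad x$ has
purely imaginary spectrum. Let $\fr q$ be the largest quotient of $\fr t$
of type R, and $Q$ the corresponding simply connected quotient of $T$. A
bar denotes the image in $Q$ or $\fr q$.

\begin{lemma}\label{Lquot}
We have $Q=Q_0\times A\times K$. The $Q_0$-component of
$\overline{\theta(g)}$ is a homomorphism from $\wt G$ onto $Q_0$, and it
is trivial on $L$.
\end{lemma}

\begin{proof}
Since $\ad\fr a$ is diagonalizable over $\R$, the image of $\fr a$ in
$\fr q$ is central. So $\fr n_+=[\fr a,\fr n_+]$ and
$[\fr a+\fr n_+,\fr r]$ map to zero. A functional on $\fr r$ fixed by
$N_+A$ has a compact $L$-orbit. It is therefore fixed by $L$, which has no
compact factors. Thus $[\fr a+\fr n_+,\fr r]=[\fr l,\fr r]$. Let $\fr j$
be the ideal of $\fr r$ generated by this space. Then
\[
\fr t/(\fr j+\fr n_+)=(\fr r/\fr j)\times\fr a\times\fr k,\qquad
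\fr r/\fr j=\fr g/(\fr j+\fr l).
\]
Now take $\fr q_0$ to be the largest quotient of $\fr r/\fr j$ of type R.
\end{proof}

Give $\V:=\fr t/[\fr t,\fr t]$ the quotient inner product, and let
$\beta:T\to\V$ be the canonical homomorphism. It is $1$-Lipschitz and
factors through $Q$.

\begin{prop}\label{Pred}
On a larger probability space, there exist i.i.d.\ lifts
$\wt X_i\in\wt G$ of the $X_i$, whose law is adapted with a finite second
moment. There also exist $\lambda\in\V$ and random elements
$g_0=e,g_1,g_2,\dots$ of $T$ with the following properties, where
$\wt S_n:=\wt X_1\cdots\wt X_n$.
\begin{enumerate}
\item We have $d(g_{i-1},g_i)=|\wt X_i|$, and the $Q_0$-component of
$\bar g_n$ is the image of $\wt S_n$.

\item The process $\beta(g_n)-n\lambda$ stays within a constant of a
martingale that starts at $0$ and has stationary, ergodic, square
integrable increments.

\item We have $\langle\lambda,\beta(g_n)\rangle\leq|\lambda|\,|S_n|$ and
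$|S_n|\leq|g_n|$.

\item We have $\lambda=0$ if and only if $G$ is amenable and $\mu$ is
centered. If $G$ is amenable, then $g_n=\wt S_n$, and
$\langle\lambda,\beta\rangle$ descends to a homomorphism on $G$.
\end{enumerate}
\end{prop}

\begin{proof}
For $x,g\in\wt G$, put $\beta(x,g):=\beta(\theta(xg))-\beta(\theta(x))$.
By Lemma~\ref{Lquot}, $\V=\V_0\oplus\fr a\oplus\fr z$, where $\V_0$ and
$\fr z$ are the abelianizations of $\fr q_0$ and $\fr k$. The first
component of $\beta(x,g)$ is a homomorphism of $g$ alone. The second is
the Iwasawa cocycle of $L$, and the third records the winding of the
$K$-part. So $\beta(\cdot,\cdot)$ is an additive cocycle for the right
action of $\wt G$ on $\cX=(R\cZ N_+A)\backslash\wt G$. The image of
$\Delta$ in $L$ lies in $\cZ$. Hence $\Delta$ acts trivially on $\cX$, and
\begin{equation}\label{Edelta}
\beta(x,zg)=\beta(x,g)+\beta(\theta(z)),\qquad z\in\Delta.
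\end{equation}

Fix an ergodic $\mu$-stationary probability measure $\nu$ on $\cX$. Lift
$X_i$ measurably to an element of length at most $|X_i|+1$, and multiply
by an independent $z_i\in\Delta$ to obtain $\wt X_i$. We take the $z_i$
i.i.d., with a finite support that contains $e$ and generates $\Delta$.
The law of $\wt X_i$ is then adapted. Set
$\lambda:=\int\EE\beta(x,\wt X_1)\,d\nu(x)$. The convex hull of the group
$\beta(\theta(\Delta))$ is its linear span. So by~\eqref{Edelta}, we can
choose the law of $z_i$ such that
\begin{equation}\label{Eperp}
\lambda\perp\beta(\theta(\Delta)).
\end{equation}
Let $x_0\in K$ be independent of the steps, with its class in $\cX$ having
law $\nu$. Define $g_n:=\theta(x_0)^{-1}\theta(x_0\wt S_n)$. Then (1)
holds, $|g_n|=|\wt S_n|\geq|S_n|$, and $\beta(g_n)=\beta(x_0,\wt S_n)$.
For $z\in\Delta$, we get from~\eqref{Edelta} and~\eqref{Eperp} that
\[
\langle\lambda,\beta(g_n)\rangle
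=\langle\lambda,\beta(x_0,z\wt S_n)\rangle\leq|\lambda|\,|z\wt S_n|.
\]
Minimizing over $z$ proves (3).

We next claim that $\EE\beta(x,\wt S_n)-n\lambda$ is bounded uniformly in
$x$ and $n$. Its $\V_0$-component vanishes. Its $\fr a$-component is
bounded by Theorem~\ref{Tbq}, applied to $L/\cZ$.

For the $\fr z$-component it suffices to bound that component of
$\beta(x,g)-\beta(x',g)$ uniformly in $x,x',g$, and then to integrate over
$x'$ against $\nu$. This is the familiar bounded defect of rotation
numbers, and here is a proof. The action of the linear group $L/\cZ$ on
the compact matrix group $\cX$ is semialgebraic. By triangulation, any two
points of $\cX$ are joined by a path from a single semialgebraic family.
The images of these paths under all $g$ form another such family. Their
coordinates thus have boundedly many intervals of monotonicity, and so
their lengths are bounded. The homomorphism $K\to\fr z$ therefore varies
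boundedly along their lifts to $K$. This proves the claim.

Now we use Gordin's method. Put $f(x):=\EE\beta(x,\wt X_1)-\lambda$, and
let $P$ be the Markov operator on $\cX$. The claim says that the sums
$\sum_{j<n}P^jf$ are uniformly bounded. A weak limit point $\psi$ in
$L^2(\nu)$ of their Ces\`aro means is bounded, and $f=\psi-P\psi$. Hence
\[
\beta(g_n)-n\lambda+\psi(x_0\wt S_n)-\psi(x_0)
\]
is a martingale as in (2).

Finally, if $L$ is non-trivial, then the $\fr a$-component of $\lambda$ is
non-zero by Furstenberg's theorem on the positivity of the top Lyapunov
exponent~\cite{Fu}. If $L$ is trivial, then $T=\wt G$, and the
homomorphisms $G\to\R$ are the functionals on $\V$ that vanish on
$\beta(\Delta)$. So (4) follows from~\eqref{Eperp}.
\end{proof}

Let $Z\in\fr t$ be the shortest vector with $\beta(Z)=\lambda$. When
$\lambda\neq0$, define
\[
\chi(g):=\langle\lambda,\beta(g)\rangle/|\lambda|,\qquad
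\rho(g):=|g|-\chi(g),\qquad g\in T.
\]
The \textit{excess} $\rho$ is subadditive, and $0\leq\rho(g)\leq2|g|$. On
$\fr t$ we have $\chi=\langle Z,\cdot\rangle/|Z|$. Since
$2|Z|\,|Z+u|\leq|Z|^2+|Z+u|^2$, it follows that
\begin{equation}\label{Equad}
|Z+u|-\chi(Z+u)\leq\frac{|u|^2}{2|\lambda|},\qquad u\in\fr t.
\end{equation}
Our goal is to show that $\rho(g_n)=o_P(\sqrt n)$.

\section{The exponential radical}\label{Sexp}

This section and the next are deterministic. The nilpotent ideal
$\fr m:=[\fr t,\operatorname{rad}\fr t]$ acts by zero in every irreducible
finite-dimensional representation. The simply connected group with Lie
algebra $\fr t/\fr m$ is the product of a vector group and a compact
group. By Schur's lemma, in each irreducible real representation $g\in T$
acts as $e^{\alpha(g)}$ times an orthogonal map, for some inner product
and some $\alpha\in\V^*$. (We write $\alpha(g)$ for $\alpha(\beta(g))$.)

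Fix a faithful representation $\mathcal M$ of $\fr t$, by Ado's theorem.
The \textit{weights} are $0$ and the functionals $\alpha$ that arise from
the composition factors of $\fr t\oplus\mathcal M$. Choose $Y\in\fr t$
such that for any three weights, $\alpha(Y)+\alpha'(Y)=\alpha''(Y)$ forces
$\alpha+\alpha'=\alpha''$. Let $\fr t_\alpha$ and $\mathcal M_\alpha$ be
the sums of the generalized eigenspaces of $Y$ whose eigenvalues have real
part $\alpha(Y)$. Then
$[\fr t_\alpha,\fr t_{\alpha'}]\subseteq\fr t_{\alpha+\alpha'}$.

Put $\fr h:=\fr t_0$, and let $\fr u$ be the subalgebra generated by the
$\fr t_\alpha$ with $\alpha\neq0$. This is an ideal contained in $\fr m$,
and $\fr t=\fr u+\fr h$. A quotient of $\fr t$ is of type R exactly when
it kills $\fr u$, so $\fr q=\fr t/\fr u$. Let $U,H$ be the corresponding
analytic subgroups. Then $U$ is simply connected and nilpotent, $T=UH$,
and $Q=T/U$. Write $|h|_H$ for the intrinsic Riemannian length in $H$, and
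\[
\Lambda(u):=\log(2+|\log u|),\qquad u\in U.
\]
For a set $\cA$ of non-zero weights, let $E_\cA$ be the subgroup generated
by the sets $\exp\fr t_\alpha$, $\alpha\in\cA$. It is normalized by $H$.

\begin{lemma}\label{Lest}\hfill
\begin{enumerate}
\item An element $h\in H$ acts on $\fr t_\alpha$ and $\mathcal M_\alpha$
with norm at most $C(1+|h|_H)^Ce^{\alpha(h)}$.

\item For $u_i\in U$, we have
$\Lambda(u_1\cdots u_m)\leq C(\log m+\max_i\Lambda(u_i))$.

\item There is a fixed list $\alpha_1,\dots,\alpha_m\in\cA$ such that each
$w\in E_\cA$ equals $\exp(w_1)\cdots\exp(w_m)$, with
$w_j\in\fr t_{\alpha_j}$ and $|w_j|\leq e^{C\Lambda(w)}$.

\item We have $|u|\leq C\Lambda(u)$ on $U$, and $|h|\leq C\log(2+|h|_H)$
on $H\cap U$.

\item Each $x\in T$ equals $yh$, with $y\in U$, $h\in H$ and
$\Lambda(y)+|h|_H\leq C(1+|x|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the spaces in (1), the operators $e^{-\alpha(h)}h$ are block triangular
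with orthogonal diagonal blocks. Products of bounded operators of this
form grow polynomially, which gives (1). Part (2) follows from the
Baker--Campbell--Hausdorff formula.

For (3), each quotient in the lower central series of $E_\cA$ is spanned
by iterated brackets of basis vectors of the $\fr t_\alpha$,
$\alpha\in\cA$. A multiple of such a bracket is represented by a group
commutator with one entry rescaled. Remove these commutators from $w$ one
level at a time, using (2).

Apply (3) with $\cA$ the set of all non-zero weights. By (1), conjugation
by $\exp(tY)$, for a suitable $|t|\leq C\Lambda(u)$, makes any given
factor bounded. This proves the first half of (4). If $h\in H\cap U$, then
all weights vanish on $h$. So $h$ acts on $\mathcal M$ by a unipotent
matrix of norm at most $C(1+|h|_H)^C$. Its logarithm is a polynomial in
this matrix, whence $\Lambda(h)\leq C\log(2+|h|_H)$. This proves the
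second half.

Part (5) is clear for $|x|\leq1$. In general, write $x$ as a product of at
most $|x|+1$ such elements, and use (1) and (2).
\end{proof}

The next result moves the $U$-part of a path to its two endpoints, in
every direction whose weight is nearly monotone along the path.

\begin{prop}\label{Pgauge}
Let $\cA$ be a set of non-zero weights, and $x_0=e,x_1,\dots,x_n\in T$.
Suppose $\phi\geq1+\log n$ and $\Phi\geq0$ are such that:
\begin{itemize}
\item $d(x_{i-1},x_i)\leq\phi$ for all $i$;
\item for each weight $\alpha\notin\cA$, the sequence $\alpha(x_i)$ is
within $\phi$ of a monotone sequence;
\item $|\alpha(x_i)|\leq\Phi$ for all $\alpha\in\cA$ and all $i$.
\end{itemize}
Then $x_n=b\,w\,h\,b'$, with $b,b'\in U$, $w\in E_\cA$, $h\in H$, and
\[
|b|+|b'|\leq C\phi,\qquad \Lambda(w)\leq C(\phi+\Phi),\qquad
|h|_H\leq Cn\phi.
\]
\end{prop}

\begin{proof}
Put $E:=E_\cA$. Write $x_{i-1}^{-1}x_i=y_ih_i$ as in Lemma~\ref{Lest}(5),
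and set $h_{i,j}:=h_{i+1}\cdots h_j$. Then $|h_{i,j}|_H\leq Cn\phi$ and
$\alpha(h_{i,j})=\alpha(x_j)-\alpha(x_i)$. Given $b_0,\dots,b_n\in U$, put
$y_i':=b_{i-1}^{-1}y_i(h_ib_ih_i^{-1})$, so that
\[
\prod_{i=1}^ny_ih_i=b_0\Big(\prod_{i=1}^ny_i'h_i\Big)b_n^{-1}.
\]
Let $U=U^1\supseteq U^2\supseteq\cdots$ be the lower central series.
Suppose all $y_i\in EU^k$ and $\Lambda(y_i)\leq C\phi$; this holds for
$k=1$. We find $b_i\in U^k$ with $\Lambda(b_i)\leq C\phi$, such that all
$y_i'\in EU^{k+1}$.

The subgroup $EU^{k+1}$ is normal in $EU^k$, and the quotient is a vector
space on which $H$ acts. It is a sum of weight spaces with weights outside
$\cA$. Denoting classes in it by brackets, we must solve
$[b_{i-1}]=[y_i]+h_i[b_i]$. We do this in each weight space separately, by
taking
\[
[b_i]:=\sum_{j>i}h_{i,j-1}[y_j]\qquad\text{or}\qquad
[b_i]:=-\sum_{j\leq i}h_{j-1,i}^{-1}[y_j].
\]
The first formula is used if $\alpha(x_i)$ is nearly non-increasing, and
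the second otherwise. By Lemma~\ref{Lest}(1), and since $n\leq e^\phi$,
the solution has norm at most $e^{C\phi}$. Lift it to $U^k$ through a
fixed linear section. Then $\Lambda(y_i')\leq C\phi$ by
Lemma~\ref{Lest}(2).

After boundedly many such steps, all $y_i$ lie in $E$. At that point
$\prod y_ih_i=wh_{0,n}$, with $w=\prod_ih_{0,i-1}y_ih_{0,i-1}^{-1}$. Each
weight of the Lie algebra of $E$ is a sum of boundedly many elements of
$\cA$. So the stated bounds follow from parts (1), (2) and (4) of
Lemma~\ref{Lest}.
\end{proof}

Now suppose $\lambda\neq0$. We transfer the excess to $Q$ by setting
\[
\bar\rho(q):=\inf\{\rho(h)+\log(2+|h|_H):h\in H,\ \bar h=q\}.
\]
This function is subadditive and locally bounded. Two lifts of $q$ differ
by an element of $H\cap U$, so Lemma~\ref{Lest}(4) gives
\begin{equation}\label{Elift}
\rho(h)\leq C\big(\bar\rho(\bar h)+\log(2+|h|_H)\big),\qquad h\in H.
\end{equation}

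\begin{lemma}\label{Lcheap}
Suppose $\lambda\neq0$. Let $\gamma:[0,\tau]\to Q$ be the development of
$\bar Z+u(t)$, with $|u|\leq1$. Suppose
$|\beta(\gamma(t))-t\lambda'|\leq\phi$ for some $\lambda'\in\V$ and all
$t$. Then
\[
\bar\rho(\gamma(\tau))\leq
C\Big(\int_0^\tau|u|^2\,dt+\phi+\log(2+\tau)\Big).
\]
\end{lemma}

\begin{proof}
Lift $u$ to $\wt u\in\fr t$ by a linear section, and develop $Z+\wt u$ in
$T$. By~\eqref{Equad}, the endpoint $x$ has $\rho(x)\leq C\int|u|^2$.
Sample this path at the integer times and at $\tau$, and apply
Proposition~\ref{Pgauge} with $\cA=\emptyset$. The resulting element
$h=b^{-1}x(b')^{-1}$ is a lift of $\gamma(\tau)$ that gives the bound.
\end{proof}

\section{Steering in the quotient of type R}\label{Ssteer}

\subsection{The nilshadow and a graded cover}

We use the nilshadow construction~\cite{AG}; see \cite[Chapter~III]{DER}
or \cite[\S3]{Br}. Since $Q_0$ is simply connected and of type R, it
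provides a simply connected nilpotent group $N_0$, a compact group $\cK$
of automorphisms of $N_0$, and a homomorphism $Q_0\to N_0\rtimes\cK$. The
projection to $\cK$ has dense image. The resulting action
$(c,\kappa)\cdot p=c\,\kappa(p)$ of $Q_0$ on $N_0$ is transitive, with
compact stabilizers. As a vector space, $\fr n_0$ is the radical of
$\fr q_0$. Both its bracket and the action of $\operatorname{Lie}\cK$ take
values in $[\fr q_0,\fr q_0]$.

The group $A\times K$ is the product of $\R^a:=\fr a\oplus\fr z$ and a
compact group. So $Q$ acts in the same way on $N:=N_0\times\R^a$, with
$\cK$ acting trivially on $\R^a$. Moreover, $\beta(q)=\beta_N(q\cdot e)$
for a $\cK$-invariant homomorphism $\beta_N:N\to\V$. Give $N$ a
left-invariant Riemannian metric that is $\cK$-invariant. Then $H$ acts on
$N$ transitively by isometries, so
\begin{equation}\label{Eorbit}
\text{each }p\in N\text{ equals }\bar h\cdot e
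\text{ for some }h\in H\text{ with }|h|_H\leq C|p|.
\end{equation}

Let $(Z_1,Z_2)\in\fr n\rtimes\operatorname{Lie}\cK$ be the image of
$\bar Z$. We may assume that $Z_2Z_1=0$, after conjugating the action by
an element of $N_0$. Indeed, let $w$ lie in the $k$th term of the lower
central series. Conjugation by $\exp w$ changes $Z_1$ by $-Z_2w$ modulo
the next term. As $Z_2$ is semisimple, the component of $Z_1$ in its image
can be removed level by level.

Now $\ad Z_2$ is the semisimple part of $\ad(Z_1,Z_2)$, hence a polynomial
in it. In particular, \textit{$\ad Z_2$ preserves the image of $\fr q$}.
Define
\[
\xi:=\int_\cK\kappa Z_1\,d\kappa=(\xi_0,\xi_1)\in\fr n_0\times\R^a,
\qquad \zeta:=Z_1-\xi.
\]
Note that $\beta_N(\xi)=\beta_N(Z_1)=\lambda$.

Let $V$ be a $\cK$-invariant complement of $[\fr n_0,\fr n_0]+\R\xi_0$ in
$\fr n_0$. Let $\fr f_0$ be the free nilpotent Lie algebra on
$V\oplus\R\hat\xi$. Here $\hat\xi$ is a new $\cK$-fixed generator, and the
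step is at least $2$ and at least that of $N$. Put
\[
\fr f:=\fr f_0\times\R^a,\qquad F:=F_0\times\R^a,\qquad
V_1:=V\oplus\R^a.
\]
There is a $\cK$-equivariant surjective homomorphism $\pi:F\to N$ that is
the identity on $V_1$ and sends $\hat\xi$ to $\xi$. Grade $\fr f$ by
giving $V_1$ degree one and $\hat\xi$ degree two. The dilations $\delta_r$
are the automorphisms of $F$ that multiply degree $j$ by $r^j$.

\begin{definition}
Let $\cS_0\subseteq F_0$ be the closed semigroup generated by $\exp V$ and
$\exp(\R_+\hat\xi)$, and let $\cS:=\cS_0\times\R^a$.
\end{definition}

\subsection{Reaching the interior of the semigroup}

In this subsection $\lambda\neq0$. Define the \textit{cost} of going from
$p$ to $p'$ in $N$ by
\[
D(p,p'):=\sup\{\bar\rho(q^{-1}q'):q\cdot e=p,\ q'\cdot e=p'\}.
\]
This satisfies the triangle inequality. As stabilizers are compact, it is
within a constant of each value in the supremum. It is bounded when
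$p^{-1}p'$ stays in a compact set.

Call $f\in F$ \textit{attainable} if the following holds for each
neighborhood $\mathcal O$ of $f$ and each $\eta>0$. For all large real $r$
and all $p\in N$, there exists $f'\in\mathcal O$ with
\[
D(p,p\,\pi(\delta_rf'))\leq\eta r.
\]
The attainable elements form a closed semigroup.

\begin{prop}\label{Psteer}\hfill
\begin{enumerate}
\item Every element of $\cS$ is attainable.
\item If $\Omega$ is a compact subset of the interior of $\cS$, then
\[
\sup_{p\in N,\ f\in\Omega}D(p,p\,\pi(\delta_rf))=o(r)
\quad\text{as }r\to\infty.
\]
\end{enumerate}
\end{prop}

The obstacle in (1) is the vector $\zeta$. A path that follows $\bar Z$
moves with velocity $\xi+\kappa\zeta$, for some $\kappa\in\cK$, and not
with velocity $\xi$. We cancel the second term exactly, by turning
$\kappa$ slowly.

\begin{lemma}\label{Lloop}
Each element of $Q$ is the endpoint of a piecewise smooth path $q(s)$,
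$0\leq s\leq1$, that starts at $e$ and has the following property. If
$\kappa(s)\in\cK$ is the projection of $q(s)$, then for every linear map
$J:\fr n\to\fr f$, the development of $J\kappa(s)\zeta$ ends at $e$.
\end{lemma}

\begin{proof}
Let $W$ be the span of $\cK\zeta$. Let $F_W$ be the free nilpotent group
on $W$, of step at least that of $F$, with its usual dilations. To a path
in $Q$ of any duration, associate the endpoint of the development of
$\kappa(s)\zeta$ in $F_W$. Let $\Sigma$ be the set of elements associated
to loops at $e$. It is a monoid, and it is invariant under dilations,
which correspond to linear changes of time.

A loop may run quickly to a point, wait there, and return quickly. Hence
the closure $\overline\Sigma$ contains $\exp(\R_+\kappa\zeta)$ for all
$\kappa\in\cK$. The orbit $\cK\zeta$ has barycenter $0$, so the closed
convex cone it generates is $W$. By Trotter's formula,
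$\overline\Sigma\supseteq\exp W$. Thus $\Sigma$ is dense in $F_W$.

We claim that $\Sigma=F_W$. Let $F_W^j$ be the lower central series, and
consider the statement:
\begin{quote}
$(*_j)$ for $f$ near $e$ there exists $\varsigma\in\Sigma$ with
$f\varsigma\in F_W^j$, and $\varsigma\to e$ as $f\to e$.
\end{quote}
This is trivial for $j=1$. Assume $(*_j)$, and approximate $z\in F_W^j$ by
$g\in\Sigma$. Applying $(*_j)$ to $z^{-1}g$, we get an element
$g\varsigma\in\Sigma\cap F_W^j$ near $z$. So finitely many elements of
$\Sigma\cap F_W^j$ positively span the vector space $F_W^j/F_W^{j+1}$.
Products of their dilates represent every class in this space, and they
represent small classes by small elements. This gives $(*_{j+1})$. As
every class is represented at every level, the claim follows.

Finally, take any path from $e$ to the given point of $Q$. Precede it by a
loop whose associated element is the inverse of its own, and rescale time
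to $[0,1]$. This path works, because $J|_W$ extends to a homomorphism
$F_W\to F$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Psteer}]
\textit{Step 1: Paths of small cost.}
Fix a finite list $\cL$ of paths as in Lemma~\ref{Lloop}, and
$0<\eps<1$. Let $q(s)$, $0\leq s\leq m$, be a concatenation of $m$ left
translates of paths from $\cL$, with $q(0)$ arbitrary. Write its image in
$N\rtimes\cK$ as $(c(s),\kappa(s))$. Put $\omega:=1/(\eps r)$, and for
$0\leq t\leq m/\omega$ solve
\begin{equation}\label{Ep}
p^{-1}\dot p=\kappa(\omega t)Z_1+\omega\,(c^{-1}c')(\omega t),
\qquad p(0)=c(0).
\end{equation}
Since $Z_2Z_1=0$, the path $(p(t),\kappa(\omega t)e^{tZ_2})$ in
$N\rtimes\cK$ has velocity
\[
(Z_1,Z_2)+\omega\Ad(e^{-tZ_2})\,(q^{-1}q')(\omega t).
\]
The second term lies in the image of $\fr q$, and has norm
$O_\cL(\omega)$. So this path lifts to a path $\gamma$ in $Q$ that starts
at $q(0)$ and has velocity $\bar Z+O_\cL(\omega)$. By~\eqref{Ep}, we have
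$\beta(\gamma(t))=t\lambda+\beta(q(\omega t))$.

Suppose that $m=O(r/\eps)$, and that $\beta(q(s))$ is within $\phi$ of an
affine function of $s$. Then Lemma~\ref{Lcheap} shows that as
$r\to\infty$,
\begin{equation}\label{Ecost}
D(p(0),p(m/\omega))\leq C\phi+O_{\cL,\eps}(\log r).
\end{equation}

\textit{Step 2: Their endpoints.}
Choose a linear section $\iota:\fr n\to\fr f$ of $\pi$ that is the
identity on $V_1$ and maps $[\fr n,\fr n]$ into $[\fr f,\fr f]$. Let
$J:\fr n\to V_1$ be its degree one part. Then $J$ kills $[\fr n,\fr n]$,
and $J_r:=r\delta_{1/r}\iota=J+O(1/r)$. Substitute
$\kappa Z_1=\xi+\kappa\zeta$ in~\eqref{Ep}, lift to $F$, and rescale. This
gives $p(m/\omega)=p(0)\pi(\delta_rf')$, where $f'$ is the endpoint of the
development of
\[
\eps J_r\kappa(s)\zeta+\frac1r\big(\eps\hat\xi+J_r(c^{-1}c')(s)\big),
\qquad 0\leq s\leq m.
\]

On $[j-1,j]$, let $\varphi_j$ be the development of the first summand
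alone. It ends at $e$, by Lemma~\ref{Lloop} applied to
$\eps J_r\kappa(j-1)$. By variation of constants, the increment of the
full development over this interval is obtained by developing
$\Ad(\varphi_j)$ of the second summand. Put
$a_j(s):=\int_{j-1}^sJ\kappa\zeta\in V_1$. Then
$\Ad(\varphi_j)=1+\eps\ad a_j+O(\eps^2+1/r)$. Therefore
\begin{equation}\label{Eend}
f'=\prod_{j=1}^m\exp\Big(\frac1r\big(v_j+\eps(\hat\xi+z_j)
+O_\cL(\eps^2+1/r)\big)\Big),
\end{equation}
where
\[
v_j:=J\log\big(c(j-1)^{-1}c(j)\big),\qquad
z_j:=\int_{j-1}^j[a_j,J(c^{-1}c')]\,ds\in[V_1,V_1].
\]
Note that $z_j=O_\cL(1)$.

\textit{Step 3: Proof of (1).}
Fix $v\in V_1$ and $\eps_0>0$. Choose $\cL$ so that, as $q$ runs over the
endpoints of its paths, the vectors $\log(q\cdot e)$ form an $\eps_0$-net
of $\cK v$. Then from any starting point, we can select the successive
paths so that $\log(c(j-1)^{-1}c(j))$ is within $\eps_0$ of $v$ for all
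$j$. Take $m=\lfloor r\rfloor$. By~\eqref{Eend}, $f'$ is within
$O_v(\eps_0)+O_{v,\cL}(\eps+1/r)$ of $\exp v$. Also~\eqref{Ecost} holds
with $\phi=C\eps_0r+O_\cL(1)$. Choosing first $\eps_0$ and then $\eps$
small, we see that $\exp v$ is attainable. Hence so is every element of
the group generated by $\exp V_1$.

Next let $\cL$ consist of one loop. Then $v_j=0$ and $\phi=O(1)$. The
vector $z_j$ does not depend on $j$, and it is a continuous function of
$\kappa(0)$. Let $z$ be its value at $\kappa(0)=1$. Since $Q$ projects
densely to the compact group $\cK$, we can first multiply $q(0)$ on the
right by an element of a finite set, to bring $\kappa(0)$ into any given
neighborhood of $1$. This move has bounded cost, and it tends to $e$ after
rescaling by $\delta_{1/r}$.

Now take $m=\lfloor tr/\eps\rfloor$ with $\eps$ small. By~\eqref{Ecost}
and~\eqref{Eend}, $\exp(t(\hat\xi+z))$ is attainable for all $t\geq0$. So
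is $\exp(-tz)$, by the previous paragraphs. By Trotter's formula
$\exp(t\hat\xi)$ is attainable, and (1) follows.

\textit{Step 4: Proof of (2).}
Enlarge $\Omega$ so that it has an interior point $f_0$, and let $\Psi(r)$
be the supremum in (2). Choose $0<\vartheta\leq1/2$ so small that
$\Omega(\delta_\vartheta f_0)^{-1}\subseteq\cS$. For each $f\in\Omega$,
there are neighborhoods $\mathcal O$ of $f(\delta_\vartheta f_0)^{-1}$ and
$\mathcal U$ of $f$ such that
$\mathcal O^{-1}\mathcal U\subseteq\delta_\vartheta\Omega$. Finitely many
such $\mathcal U$ cover $\Omega$.

Fix $\eta>0$. By (1), there exists $r_0$ such that for all $r\geq r_0$,
$p\in N$ and $f\in\Omega$, we can find $f'$ with
\[
D(p,p\,\pi(\delta_rf'))\leq\eta r,\qquad
(f')^{-1}f\in\delta_\vartheta\Omega.
\]
The triangle inequality gives $\Psi(r)\leq\eta r+\Psi(\vartheta r)$. As
$\Psi$ is bounded on $(0,r_0]$, iteration yields
$\Psi(r)\leq2\eta r+O_\eta(1)$.
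\end{proof}

\section{The position of the walk, and the proof of the theorem}
\label{Sproof}

It remains to locate the walk inside $\cS$. In the next result, $\lambda$
may vanish.

\begin{prop}\label{Pwalk}
There exist random elements $y_n\in F$ with
$\bar g_n\cdot e=\pi(\delta_{\sqrt n}\,y_n)$, such that the following
holds. For each $\eps>0$, some compact subset $\Omega$ of the interior of
$\cS$ satisfies $\liminf_n\PP(y_n\in\Omega)\geq1-\eps$.
\end{prop}

\begin{proof}
\textit{Step 1: Lifting the walk.}
Let $(c_i^\circ,k_i)\in N_0\rtimes\cK$ be the image of $\wt X_i$, and
$\kappa_i:=k_1\cdots k_i$. For $o\in N_0$, put
$c_i:=o^{-1}c_i^\circ k_i(o)$. The $N_0$-component of $\bar g_n\cdot e$ is
then
\begin{equation}\label{Eprod}
o\cdot c_1\,\kappa_1(c_2)\cdots\kappa_{n-1}(c_n)\cdot\kappa_n(o)^{-1}.
\end{equation}

In the abelianization of $\fr n_0$ we have
$\EE c_1=\EE c_1^\circ+(\EE k_1-1)o$. By adaptedness and strict convexity,
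$\EE k_1-1$ is invertible on the orthogonal complement of the $\cK$-fixed
vectors. So we can choose $o$ such that $\EE c_1$ is $\cK$-fixed. Then
$\EE c_1$ is the class of $\xi_0$. Indeed, a $\cK$-invariant functional
defines a homomorphism $Q_0\to\R$, and its mean on a step is its value on
$\bar Z$, by the definition of $\lambda$.

The element $c_i$ is a product of at most $C(1+|\wt X_i|)$ elements of a
fixed compact set. Lifting these through $F_0\to N_0$, we get a lift
$\wt c_i\in F_0$, which we take to be a measurable function of $\wt X_i$.
If $\xi_0\notin[\fr n_0,\fr n_0]$, then $F_0\to N_0$ is an isomorphism on
abelianizations. Otherwise, we lift into the group generated by $\exp V$,
and multiply by a fixed element of the kernel with $\hat\xi$-coordinate
$1$. In both cases, the $V$-component of $\wt c_i$ has mean $0$, and its
$\hat\xi$-coordinate has mean $1$ and finite variance.

Define $y_n^0\in F_0$ by replacing $c_i$ with $\wt c_i$ in~\eqref{Eprod},
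replacing $o$ with a fixed lift, and applying $\delta_{1/\sqrt n}$. The
$\R^a$-component of $\pi(\delta_{\sqrt n}\,y_n^0)$ is
$n\xi_1+O_P(\sqrt n)$. By Proposition~\ref{Pred}(2), the same is true of
$\bar g_n\cdot e$. So we can take $y_n=(y_n^0,y_n^1)$, with
$y_n^1\in\R^a$ tight. It now suffices to show that $y_n^0$ converges in
distribution to a variable in the interior of $\cS_0$.

\textit{Step 2: A diffusion limit.}
Embed $F_0$ in the truncated tensor algebra over $V\oplus\R\hat\xi$, and
decompose $\wt c_i=1+\sum_{j\geq1}a_i^{(j)}$ by degree. A word of degree
$j$ has at most $j$ letters, so $|a_i^{(j)}|\leq C(1+|\wt X_i|)^j$. Up to
two factors that tend to $e$, the element $y_n^0$ is the value at time $1$
of the solution of $dY^n=Y^n_-\,dA^n$, $Y_0^n=1$, where
\[
A_t^n:=\sum_{j\geq1}n^{-j/2}\sum_{i\leq nt}\kappa_{i-1}a_i^{(j)}.
\]

Since the law of $k_1$ is adapted, the sequence $(\kappa_{i-1},\wt X_i)$
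becomes stationary and ergodic if all $\kappa_i$ are multiplied on the
left by one independent Haar element. Hence, for an integrable function
$a$ with values in a representation of $\cK$, the averages of
$\kappa_{i-1}a(\wt X_i)$ converge almost surely to
$\int_\cK\kappa\,\EE a(\wt X_1)\,d\kappa$. This has the following
consequences.
\begin{itemize}
\item The part $j=1$ is a martingale with bounded variance. By the
martingale functional central limit theorem, it converges to a Brownian
motion $B$ on $V$ with covariance
$\Gamma:=\int_\cK\kappa\,\EE[a_1^{(1)}\otimes a_1^{(1)}]\,d\kappa$.

\item The part $j=2$ has bounded expected variation. It converges
uniformly to $t(\hat\xi+z+\Gamma/2)$ for some $z\in[V,V]$.

\item The variation of each part $j\geq3$ tends to zero in probability,
because $\max_{i\leq n}|\wt X_i|=o_P(\sqrt n)$.
\end{itemize}
Thus the $A^n$ converge in distribution and are predictably uniformly
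tight. For such integrators, joint convergence of integrand and integrator
implies convergence of the stochastic integrals
\cite[Theorem~VI.6.22]{JS}. Since $Y^n$ is a finite sum of iterated
integrals of $A^n$, we conclude that $y_n^0$ converges in distribution to
$Y_1$, where in Stratonovich form
\[
dY_t=Y_t\circ dB_t+Y_t(\hat\xi+z)\,dt,\qquad Y_0=e.
\]

The covariance $\Gamma$ is non-degenerate. Indeed, its kernel
$V'\subseteq V$ is $\cK$-invariant, and the $V'$-component of $c_1$
vanishes almost surely. Now $V'$ is a $\cK$-equivariant quotient of $N_0$,
so $Q_0$ acts transitively on it. Almost every step fixes the image of
$o$. By adaptedness so does all of $Q_0$, and hence $V'=0$.

\textit{Step 3: The limit avoids the boundary.}
We use the Stroock--Varadhan support theorem~\cite{SV}, which applies to
our linear equation by localization. It says that the support of $Y_t$ is
the closure of the set of endpoints at time $t$ of the developments of
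$\hat\xi+z+u$, with $u$ piecewise constant in $V$. By Trotter's formula,
these endpoints lie in $\cS_0$. Conversely, the closure of their union
over $t>0$ is a semigroup. It contains $\exp(\R_+(\hat\xi+z))$, and it
contains $\exp V$ (use large $u$ for a short time). So it equals $\cS_0$.

Since $V$ and $\hat\xi$ generate $\fr f_0$, some polynomial map
$(t_i)\mapsto\prod\exp(t_ie_i)$, with $e_i\in V\cup\{\hat\xi\}$, has full
rank somewhere. It then has full rank at a point with all $t_i>0$. Thus
$\cS_0$ has a non-empty interior $\cS_0^\circ$, and
$\varpi:=\PP(Y_t\in\cS_0^\circ)>0$ for some $t>0$. As $Y_t$ has the law of
$\delta_{\sqrt t}\,Y_1$, the number $\varpi$ does not depend on $t$.

Finally, $Y_1$ is a product of $m$ independent copies of $Y_{1/m}$, all
lying in $\cS_0$. If one factor is in $\cS_0^\circ$, then so is the
product. Hence $1-\varpi\leq(1-\varpi)^m$ for all $m$, and $\varpi=1$.
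\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tmain}]
Let $\cA$ be the set of non-zero weights with $\alpha(\lambda)=0$. By
Proposition~\ref{Pred}(2) and the functional central limit theorem for
stationary ergodic martingale differences \cite[Theorem~18.3]{Bi}, the
process
\[
n^{-1/2}\big(\beta(g_{\lfloor nt\rfloor})-\lfloor nt\rfloor\lambda\big),
\qquad 0\leq t\leq1,
\]
converges to a centered, possibly degenerate, Brownian motion.

We check that Proposition~\ref{Pgauge} applies to $g_0,\dots,g_n$, with
$\Phi=O_P(\sqrt n)$ and $\phi=o_P(\sqrt n)$. Only the near monotonicity
needs comment. Suppose $\alpha(\lambda)>0$. For $0<j-i\leq n^{3/4}$, the
decrease $\alpha(g_i)-\alpha(g_j)$ is uniformly at most $o_P(\sqrt n)$,
because the limit process is continuous. For $j-i>n^{3/4}$, these
decreases are all negative, with probability tending to one. So
$\alpha(g_i)$ is within $o_P(\sqrt n)$ of its running maximum. The case
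$\alpha(\lambda)<0$ is symmetric, and the weight $0$ is constant. We
obtain
\begin{equation}\label{Edecomp}
g_n=b\,w\,h\,b',\qquad |b|+|b'|=o_P(\sqrt n),\quad
\Lambda(w)=O_P(\sqrt n),\quad |h|_H=o_P(n^2),
\end{equation}
with $w\in E_\cA$ and $\bar h=\bar g_n$.\medskip

\textit{The case $\lambda\neq0$.}
Put $r:=\sqrt n$, and write $w=\exp(w_1)\cdots\exp(w_m)$ as in
Lemma~\ref{Lest}(3). Fix $\eps>0$. There exist $M>0$ and a compact subset
$\Omega$ of the interior of $\cS$ such that for large $n$, with
probability at least $1-\eps$,
\begin{equation}\label{Eevent}
|w_j|\leq e^{Mr}\ \ \forall j,\qquad y_n\in\Omega,\qquad |h|_H\leq n^2.
\end{equation}
We show that $\rho(wh)=o(r)$, uniformly on this event.

View $\alpha_j$ as a homomorphism on $F$, through $\beta_N\pi$. It is
non-zero and kills $\hat\xi$. So it is homogeneous of degree one, and
there exists $v_j\in V_1$ with $\alpha_j(v_j)=M+2$. Fix $\eta>0$. The
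group generated by $\exp V_1$ lies in $\cS$. By
Proposition~\ref{Psteer}(1), for large $r$ we can thus find
$f_0=e,f_1,\dots,f_{m+1}\in F$ such that
\[
\sum_{j=1}^{m+1}D(\pi\delta_rf_{j-1},\pi\delta_rf_j)\leq\eta r,
\]
with $f_j$ as near as we wish to $\exp v_j$ for $1\leq j\leq m$, and with
$f_{m+1}$ as near as we wish to $e$. We require that
$\alpha_j(f_j)\geq M+1$, and that $f_{m+1}^{-1}\Omega$ lie in a fixed
compact subset of the interior of $\cS$. Then
$D(\pi\delta_rf_{m+1},\bar h\cdot e)=o(r)$ by
Proposition~\ref{Psteer}(2).

For $1\leq j\leq m$, use~\eqref{Eorbit} to choose $h_j\in H$ with
$\bar h_j\cdot e=\pi\delta_rf_j$ and $|h_j|_H=r^{O(1)}$. Put $h_0:=e$ and
$h_{m+1}:=h$. By~\eqref{Elift},
\[
\sum_{j=1}^{m+1}\rho(h_{j-1}^{-1}h_j)\leq C\eta r+o(r).
\]
Since $\alpha_j(h_j)\geq(M+1)r$, Lemma~\ref{Lest}(1) and~\eqref{Eevent}
give $|\Ad(h_j^{-1})w_j|\leq1$ for large $r$. Now
\[
wh=\Big(\prod_{j=1}^m(h_{j-1}^{-1}h_j)\exp\big(\Ad(h_j^{-1})w_j\big)\Big)
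\,(h_m^{-1}h_{m+1}),
\]
so $\rho(wh)\leq C\eta r+o(r)$ by subadditivity. As $\eta$ and $\eps$ are
arbitrary, \eqref{Edecomp} shows that $\rho(g_n)=o_P(\sqrt n)$. With
Proposition~\ref{Pred}(3), this yields
\begin{equation}\label{Emain}
\chi(g_n)\leq|S_n|\leq\chi(g_n)+o_P(\sqrt n).
\end{equation}

Thus $\ell=|\lambda|$, and the central limit theorem for $\chi(g_n)$
transfers to $|S_n|$. If $\sigma=0$, then the corresponding martingale
vanishes, so $|S_n|\geq n\ell-C$ almost surely for all $n$. This is
impossible if $e$ is in the support of some $\mu^{*k}$, as one sees by
taking $n$ a large multiple of $k$. This proves (1).

If $G$ is amenable, then $\chi$ is a homomorphism on $G$ by
Proposition~\ref{Pred}(4). By the Cauchy--Schwarz inequality it is the
unique maximizer in (2). So (2) follows from~\eqref{Emain}.\medskip

\textit{The case $\lambda=0$.}
Now $\xi=0$, so $\pi$ kills the graded ideal generated by $\hat\xi$.
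Modulo this ideal, the elements of a compact subset of $F$ are products of
boundedly many exponentials of bounded vectors in $V_1$. Hence
$|\bar g_n\cdot e|=O_P(\sqrt n)$ by Proposition~\ref{Pwalk}.
By~\eqref{Eorbit} and the compactness of stabilizers, $\bar g_n$ has a
lift $h'\in H$ with $|h'|_H=O_P(\sqrt n)$. Apply Lemma~\ref{Lest}(4) to
$w$ and to $(h')^{-1}h\in H\cap U$. Then~\eqref{Edecomp} gives
$|S_n|\leq|g_n|=O_P(\sqrt n)$.

We finish with two inequalities of Khare, valid for any left-invariant
metric. Put $U_n:=\max_{k\leq n}|S_k|$. By \cite[Proposition~4.5]{Kh},
\[
\PP(U_n>3t)\leq3\max_{k\leq n}\PP(|S_k|>t).
\]
So $\PP(U_n>C\sqrt n)\leq2^{-5}$ for all $n$, if $C$ is large. By
\cite[Proposition~3.3]{Kh}, this implies
\[
\EE U_n^2\leq2^5\big(\EE\max_{k\leq n}|X_k|^2+C^2n\big)=O(n),
\]
which proves (3).
\end{proof}

\begin{remark}
Two questions remain open here. We have not shown that $|S_n|/\sqrt n$
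converges in distribution in case (3). Nor do we know if the central limit
theorem holds for ballistic walks that are not adapted. In that case the
diffusion in Proposition~\ref{Pwalk} may stay on the boundary of $\cS_0$.
\end{remark}

\section{A non-admissible metric for which the theorem fails}

The inequalities of~\cite{Kh} need nothing beyond left-invariance. It is
therefore natural to ask: \textit{does Theorem~\ref{Tmain}(1) hold for
every left-invariant Riemannian metric on a non-amenable group?} The
answer is no. In the example below, the optimal paths have two isolated
velocities. Switching between them has a fixed cost, which cannot be
reduced by turning slowly.

\begin{prop}\label{Pcounter}
Let $G$ be the product of $SL_2(\R)$ and the Engel group. There exist a
left-invariant Riemannian metric on $G$ and a compactly supported adapted
measure with $\ell>0$, such that $(|S_n|-n\ell)/\sqrt n$ does not converge
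to any centered Gaussian law, even a degenerate one.
\end{prop}

\begin{proof}
The Engel group is $\R^4$, with the product
\[
(t,x,z,y)(t',x',z',y')=(t+t',\ x+x',\ z+z'+xt',\ y+y'+2xz'+x^2t').
\]
The velocity of a path in it has coordinates $\dot t,\dot x,w_1,w_2$,
where $\dot z=x\dot t+w_1$ and $\dot y=x^2\dot t+2xw_1+w_2$. Write the
velocity in $SL_2(\R)$ as
$\left(\begin{smallmatrix}u_1&u_2+u_3\\u_2-u_3&-u_1\end{smallmatrix}\right)$.
Define the squared speed of a path in $G$ to be
\[
\tfrac12\big(u_1^2+2u_2^2+u_3^2+\dot t^{\,2}+(\dot x-u_1)^2
+w_1^2+w_2^2\big).
\]

Write the first row of a matrix in $SL_2(\R)$ as
$e^b(\cos(\varphi/2),\sin(\varphi/2))$, and put $\chi:=(b+t)/2$. Then
$\dot b=u_1\cos\varphi+u_2\sin\varphi$. So along a path of unit speed,
\begin{equation}\label{Edef}
\begin{aligned}
4(1-\dot\chi)={}&(u_1-\cos\varphi)^2+(u_2-\sin\varphi)^2+u_2^2+u_3^2\\
&+(\dot t-1)^2+(\dot x-u_1)^2+w_1^2+w_2^2.
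\end{aligned}
\end{equation}
In particular, $\chi(g)\leq|g|$.

Put $a(s):=\operatorname{diag}(e^s,e^{-s})$. Let $\mu_1$ be the law of
$ka(1)k'$, with $k,k'$ independent and uniform in $SO(2)$. Under $\mu_1$
the increments of $b$ are i.i.d., with a mean $\lambda>0$ that is also the
top Lyapunov exponent. Let $\mu_2$ be uniform on
$[\lambda-1,\lambda+1]\times[-1,1]^3$. Then $\mu:=\mu_1\otimes\mu_2$ is
adapted, and $(\chi(S_n)-n\lambda)/\sqrt n$ has a centered Gaussian limit.
From the product formula,
\[
\EE|z(S_n)|=O(n^{3/2}),\qquad \EE|y(S_n)|=O(n^2).
\]

\textit{The speed is $\lambda$.}
Clearly $\ell\geq\lambda$. The paths
$s\mapsto(a(\pm s),\exp s(\partial_t\pm\partial_x))$ have unit speed, and
$a(-s)$ is conjugate to $a(s)$ by a fixed rotation. So the elements
\[
g_\pm:=\big(a(\sqrt n),\ \exp\sqrt n(\partial_t\pm\partial_x)\big)
\]
have length at most $\sqrt n+C$. Hence
$g:=(g_+g_-)^{\lfloor\lambda\sqrt n/2\rfloor}$ has length at most
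$\lambda n+O(\sqrt n)$.

For $g$, and for $S_n$ in probability, the Engel coordinates
$(t-\lambda n,x,z,y)$ have orders at most $(\sqrt n,\sqrt n,n^{3/2},n^2)$.
By the ball--box estimate, both Engel components are within $O_P(n^{3/4})$
of $(\lambda n,0,0,0)$. The Cartan decomposition in $SL_2(\R)$ now gives
$|S_n|\leq|g|+o_P(n)$. Thus $\ell=\lambda$.

\textit{The excess is at least of order $\sqrt n$.}
Fix $0<\eta<1$, and let $n$ be large. Suppose $|S_n|\geq\lambda n/2$ and
$|S_n|-\chi(S_n)\leq\eta\sqrt n$. Cut a minimizing geodesic from $e$ to
$S_n$ into intervals of unit length. Let $x_j$ be the value of $x$ at the
start of the $j$th interval.

Call an interval \textit{good} if $\int(1-\dot\chi)$ over it is below a
small absolute constant, and \textit{bad} otherwise. A final shorter piece
counts as bad. Note that $\varphi$ is Lipschitz along the geodesic. So
by~\eqref{Edef}, on a good interval $\cos\varphi$ does not vanish, $t$
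increases by at least $1/2$, and $x$ moves by at least $1/2$ in the
direction of the sign of $\cos\varphi$. The number of bad intervals, and
the number of maximal runs of good ones, are both at most
$m:=C\eta\sqrt n$.

On a run of $l$ good intervals, the $x_j$ are monotone and
$1/2$-separated. So the sum of their squares is at least $(l^3-l)/48$. By
convexity,
\[
I:=\sum_{j\text{ good}}x_j^2\geq\frac{n^2}{C\eta^2}.
\]
Let $M:=\max_j|x_j|$. Since $|\dot x|\leq2$ and $x$ starts at $0$, at
least $M/4$ indices have $|x_j|\geq M/2$. So either $M\leq8m$ or
$I\geq M^3/32$. In both cases $mM^2=o(I)$.

On a good interval, $y$ increases by at least $x_j^2/4-C$. On a bad one,
it decreases by at most $C(1+M^2)$. There are $O(n)$ intervals, so
$y(S_n)\geq I/5\geq n^2/(C\eta^2)$. Markov's inequality now gives
\begin{equation}\label{Eexcess}
\limsup_n\PP\big(|S_n|-\chi(S_n)\leq\eta\sqrt n\big)\leq C\eta^2.
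\end{equation}

Suppose $(|S_n|-n\lambda)/\sqrt n$ had a centered Gaussian limit. Along a
subsequence, it would converge jointly with
$(\chi(S_n)-n\lambda)/\sqrt n$. The difference of the two limits would be
non-negative with mean zero, hence zero. This contradicts~\eqref{Eexcess}
for small $\eta$.
\end{proof}

\end{document}
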